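# Error bounds of order 1/4 for the quantile hedging problem in non-linear markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove error bounds for the Piecewise Constant Policy Timestepping (PCPT) approximation of the quantile hedging price introduced by Bénézet, Chassagneux and Reisinger. The market is Markovian and non-linear, its data are Lipschitz in space and 1/2-Hölder in time, and the driver need not be convex. When the set of controls is fine enough, the error is of order 1/4 in the time step, uniformly in the probability of success. The best earlier result gave every order below 1/8, in linear markets only. The same bound holds for the fully discrete finite difference scheme in the one-dimensional Black–Scholes model with a bounded payoff. An example with a non-convex driver shows that the order 1/4 of the PCPT scheme cannot be improved.

## 1. Introduction

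The *quantile hedging price* of a European claim is the least capital with which the claim can be covered with a prescribed probability $p$. It goes back to Föllmer and Leukert [12]. Bouchard, Elie and Touzi [7] turned it into a stochastic target problem, and Bouchard, Elie and Réveillac [6] described it through Backward Stochastic Differential Equations (BSDEs). This paper is about the speed at which numerical approximations of this price converge.

Let $W$ be a $d$-dimensional Brownian motion with its augmented filtration $(\mathcal F_t)$. Given $(t,x)\in[0,T]\times\mathbb R^{d'}$, the underlying process solves
$$X_s=x+\int_t^s\mu(u,X_u)\,du+\int_t^s\sigma(u,X_u)\,dW_u. \tag{1.1}$$
For $s\le s'$ and $\zeta\in L^2(\mathcal F_{s'})$, we write $\mathcal E_{s,s'}[\zeta]:=Y_s$, where
$$Y_s=\zeta+\int_s^{s'}f(u,X_u,Y_u,Z_u)\,du-\int_s^{s'}Z_u\cdot dW_u. \tag{1.2}$$

**Example 1.1.** A linear market has a driver $f=f_1(t,x)y+f_2(t,x)\cdot z$. The Black–Scholes model with a borrowing rate above the lending rate, considered in [3], has a convex and piecewise linear driver.

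For a payoff $g\ge0$, the quantile hedging price is
$$v(t,x,p)=\inf\big\{\mathcal E_{t,T}[g(X_T)P_T]\;:\;P\text{ is a }[0,1]\text{-valued martingale},\ P_t=p\big\}. \tag{1.3}$$
The terminal value $g(X_T)\mathbf 1_{\{P_T>0\}}$ used in [3, (1.2)] gives the same infimum. Indeed, it dominates $g(X_T)P_T$. Conversely, replacing $P_T$ by the indicator of an event whose conditional probability at time $T-s$ is $P_{T-s}$ changes the value by $O(\sqrt s)$.

Bénézet, Chassagneux and Reisinger [3] approximate $v$ by requiring the volatility of $P$ to lie in a finite set $K$ and to be constant between the dates of a grid $\pi$. This defines the PCPT value $v_{K,\pi}$. In the Black–Scholes model they add a finite difference approximation with mesh $\delta$, which defines $v_{K,\pi,\delta}$. They prove convergence when the meshes are first sent to zero and $K$ is then refined [3, Theorems 2.1 and 3.1, Corollary 2.1]. Their Remark 2.4 asks for error estimates for both schemes, and for a rule linking $K$ to $\pi$.

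For classical control problems with bounded coefficients and no state constraint, Krylov [15] obtained the order 1/6 for piecewise constant policies. Jakobsen, Picarelli and Reisinger [13] raised it to 1/4, and Barles and Jakobsen [2] gave a PDE approach through switching systems. These results do not cover (1.3), where the controls are unbounded, $P$ is constrained, and the driver may destroy the convexity of the equation.

The closest work is by Bénézet, Nefzaoui-Blanchard and Pulido [4]. For a piecewise constant approximation of (1.3) in a linear market, they prove every order below 1/8. Their proof uses linear pricing and duality, and they leave non-linear markets as an open problem.

Our first result (Theorem 2.1) holds for data that are Lipschitz in space and 1/2-Hölder in time, without convexity or ellipticity. It reads
$$0\le v_{K,\pi}-v\le C\Big(|\pi|^{1/4}+\varrho\,e^{C\sqrt{\log(1/\varrho)}}\Big),$$
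where $\varrho$ measures how well $K$ covers $\mathbb R^d$. The bound is uniform in $(t,p)$ and locally uniform in $x$. It requires no relation between $K$ and $\pi$.

Our second result (Theorem 3.1) is a two-sided bound of the same size for $v_{K,\pi,\delta}-v$. It concerns the one-dimensional Black–Scholes model with a bounded payoff, under the mesh conditions of [3].

Our third result (Theorem 4.1) is a market with a non-convex driver in which the uniform PCPT error is at least a multiple of $|\pi|^{1/4}$, however large $K$ is. So 1/4 is the exact worst-case order of this scheme.

The upper bounds are obtained in three steps.

1. We replace an arbitrary hedging strategy by one that changes its coefficients about $\varepsilon^{-2}$ times and has error $\varepsilon$. The wealth is treated as a state variable, which is why no convexity is needed.
2. We slow this strategy down so that its changes occur on the grid. The total delay is about $|\pi|\varepsilon^{-2}$, and its cost is the square root of this quantity.
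3. We rebuild the probability process multiplicatively, so that it does not reach the level 1 too early.

Balancing $\varepsilon$ against $|\pi|^{1/2}/\varepsilon$ gives the order 1/4.

Step 1 applies Krylov's mollification [15] to an occupation measure instead of a value function. Recovering a policy from an occupation measure is a classical device [1, 5, 16]. Controls renewed at Poisson times appear in [14]. We also use the Markov chain reading of finite differences [17] and the linearisation of BSDEs [11].

Section 2 treats the PCPT scheme and Section 3 the fully discrete scheme. Section 4 contains the lower bound. One technical proof and the standard estimates we use are in the appendix.

**Notations.** The constant $C$ may change from line to line, and $\|\cdot\|_m$ is the $L^m$ norm. Matrices carry the Frobenius norm. For a random variable $\zeta$ and a number $s>0$, we write
$$\zeta=\mathcal O(s)\quad\text{if}\quad\|\zeta\|_m\le C_ms\ \text{ for every }m<\infty .$$
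For a process, this refers to the supremum of its modulus. The notation is compatible with products and with conditional expectations.

## 2. Rate of convergence of the discrete-time scheme

Our standing assumption is the following.

**(H)** (i) The payoff $g\ge0$ is $L$-Lipschitz, and
$$|\mu(t,x)-\mu(t',x')|+|\sigma(t,x)-\sigma(t',x')|\le L\big(|t-t'|^{1/2}+|x-x'|\big).$$
(ii) We have $f(t,x,0,0)=0$ and
$$|f(t,x,y,z)-f(t',x',y',z')|\le L\big(|y-y'|+|z-z'|\big)+L(1+|y|+|z|)\big(|t-t'|^{1/2}+|x-x'|\big).$$

**Remark 2.1.** Assumption (H) covers the linear markets of [4] and all the Lipschitz drivers with $f(t,x,0,0)=0$. Unlike [3], we need neither a bounded payoff nor monotonicity in $y$. On the other hand, the hypothesis in Section 2 of [3] allows $f$ to be merely measurable in time, and ours does not.

### 2.1 The PCPT scheme and the main result

Let $\pi=\{0=t_0<\dots<t_\kappa=T\}$, $h_k:=t_{k+1}-t_k$ and $|\pi|:=\max_kh_k$. Let $P^{t,p,a}$ be the process $p+a\cdot(W-W_t)$ stopped on reaching $\{0,1\}$. For a finite set $K\subset\mathbb R^d$, put $v_{K,\pi}(T,x,p):=g(x)p$ and, for $t\in[t_k,t_{k+1})$,
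$$v_{K,\pi}(t,x,p):=\min_{a\in K}\mathcal E_{t,t_{k+1}}\big[v_{K,\pi}(t_{k+1},X_{t_{k+1}},P^{t,p,a}_{t_{k+1}})\big]. \tag{2.1}$$
This is the scheme of [3], in the probabilistic form given by Lemma 6.1 there.

Call *PCPT martingale* a martingale stopped at $\{0,1\}$ whose volatility, before it is stopped, is $K$-valued and constant between grid dates. By backward induction and the comparison theorem, $v_{K,\pi}$ is the minimum in (1.3) restricted to PCPT martingales. In particular $v\le v_{K,\pi}$.

For $\varrho\in(0,1]$, we call the finite set $K$ a *$\varrho$-net* if
$$\operatorname{dist}(a,K)\le\varrho(1+|a|)\qquad\text{whenever }|a|\le1/\varrho. \tag{2.2}$$
Covering dyadic annuli gives $\varrho$-nets with $O(\varrho^{-d}\log(2/\varrho))$ points, all in the ball of radius $1/\varrho$.

**Theorem 2.1.** *Assume (H). Let $K$ be a $\varrho$-net and $\pi$ any grid. For all $(t,x,p)\in[0,T]\times\mathbb R^{d'}\times[0,1]$,*
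$$0\le v_{K,\pi}(t,x,p)-v(t,x,p)\le C\big(|\pi|^{1/4}+\omega(\varrho)\big),\qquad\omega(\varrho):=\varrho\,e^{C\sqrt{\log(1/\varrho)}}.$$
*The constant $C$ depends only on $L,T,d,d'$ and on an upper bound for $g(x)+\sup_s(|\mu(s,x)|+|\sigma(s,x)|)$.*

The proof is completed in Section 2.4. Only an upper bound on the horizon enters the constants, so after a translation we take $(t,x)=(0,0)$. We set
$$h:=|\pi|,\qquad\varepsilon:=h^{1/4}+\varrho.$$
Both prices are bounded by $C$, so we may assume that $\varepsilon$ is small.

### 2.2 Policies that switch at exponential times

Let $\mathsf k$ be the probability density on $\mathbb R^n$ proportional to $\exp(-\sqrt{1+|u|^2})$. Let $\xi$ have density $\mathsf k$ and be independent of $W$. Let $\mathsf C$ be a Borel subset of a Euclidean space, and let $b,\varsigma,\lambda$ be Borel functions on $\mathsf C$, with values in $\mathbb R^n$, $\mathbb R^{n\times d}$ and $(0,\infty)$. For a progressively measurable $\mathsf C$-valued process $c^*$, consider
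$$S_t=S_0+\int_0^tb(c^*_s)\,ds+\int_0^t\varsigma(c^*_s)\,dW_s .$$

A sub-probability kernel $\Pi$ from $\mathbb R^n$ to $\mathsf C$ defines a chain as follows. The initial state $\hat S_0$ has the law of $S_0+\xi$. At step $j$ the chain stops with probability $1-\Pi(\hat S_j,\mathsf C)$, and we then set $N:=j$. Otherwise it draws $c_j$ according to $\Pi(\hat S_j,\cdot)$ and moves to
$$\hat S_{j+1}=\hat S_j+b(c_j)\hat D_j+\varsigma(c_j)\hat D_j^{1/2}G_j,\qquad\hat D_j:=E_j/\lambda(c_j). \tag{2.3}$$
Here $E_j$ is standard exponential and $G_j$ is standard Gaussian. They are independent of each other and of the past.

**Lemma 2.1.** *Suppose that $\lambda\ge|b|+|\varsigma|^2$ and $\mathbb E\int_0^T\lambda(c^*_t)\,dt<\infty$. There is a kernel $\Pi$ for which $N<\infty$ a.s., $\hat S_N$ has the law of $S_T+\xi$, and*
$$\mathbb E\sum_{j<N}\varphi(\hat S_j,c_j)\le2\,\mathbb E\int_0^T\lambda(c^*_t)\,\varphi(S_t+\xi,c^*_t)\,dt\qquad\text{for all Borel }\varphi\ge0. \tag{2.4}$$

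**Proof.** 1. Let $\mathcal A_c:=b(c)\cdot D+\frac12\operatorname{Tr}[\varsigma\varsigma^\top(c)D^2]$, with formal adjoint $\mathcal A_c^*$. Differentiation gives $|D\mathsf k|\le\mathsf k$ and $-\mathsf kI\le D^2\mathsf k\le\mathsf kI$. Hence
$$\mathsf k_c:=\lambda(c)\mathsf k-\mathcal A_c^*\mathsf k\qquad\text{satisfies}\qquad0\le\mathsf k_c\le2\lambda(c)\mathsf k .$$
We can therefore define a finite positive measure on $\mathbb R^n\times\mathsf C$ by
$$\mathsf m(\varphi):=\mathbb E\int_0^T\!\!\int\varphi(S_t+u,c^*_t)\,\mathsf k_{c^*_t}(u)\,du\,dt .$$

Let $\mathsf R_c$ be the transition operator of (2.3) with control $c$. It is a resolvent, so $(\lambda(c)-\mathcal A_c)(\mathsf R_c\phi-\phi)=\mathcal A_c\phi$ for $\phi\in C_c^\infty(\mathbb R^n)$. Integrating by parts,
$$\int(\mathsf R_c\phi-\phi)(s+u)\,\mathsf k_c(u)\,du=\mathbb E[\mathcal A_c\phi(s+\xi)].$$
Let $\nu_t$ be the law of $S_t+\xi$. Itô's formula now yields
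$$\int(\mathsf R_c\phi-\phi)(s)\,\mathsf m(ds,dc)=\nu_T(\phi)-\nu_0(\phi). \tag{2.5}$$

2. Put $\mathsf n:=\mathsf m(\cdot\times\mathsf C)+\nu_T$ and disintegrate $\mathsf m(ds,dc)=\mathsf n(ds)\Pi(s,dc)$. Then $\nu_T(ds)=(1-\Pi(s,\mathsf C))\,\mathsf n(ds)$.

With $\mathsf P\phi(s):=\int\mathsf R_c\phi(s)\,\Pi(s,dc)$, identity (2.5) says that $\mathsf n=\nu_0+\mathsf n\mathsf P$. Iterating gives $\sum_{j\ge0}\nu_0\mathsf P^j\le\mathsf n$.

The measure $\nu_0\mathsf P^j$ is the law of $\hat S_j$ on $\{j\le N\}$. Thus $\mathbb E N<\infty$, and the left-hand side of (2.4) is at most $\mathsf m(\varphi)$, which proves (2.4). Finally, the law of $\hat S_N$ is dominated by $\nu_T$. Both are probability measures, so they coincide. $\square$

We apply this to a hedging strategy. Fix any martingale $P^*$ admissible in (1.3), and let $(Y^*,Z^*)$ solve (1.2) with terminal value $g(X_T)P^*_T$. Set
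$$Q^*:=1-(1-\varepsilon^3)P^*,\qquad R^*:=(Q^*)^{1/6}\in[\sqrt\varepsilon,1].$$
Since $Q^*$ is a martingale, there is a process $\beta$ such that
$$dR^*=\beta\cdot dW-\frac{5|\beta|^2}{2R^*}\,dt,\qquad d(R^*)^2=2R^*\beta\cdot dW-4|\beta|^2dt .$$
The energy inequality gives $\int_0^T|\beta|^2dt=\mathcal O(1)$.

Our controls are the points
$$c=(t_c,x_c,y_c,r_c,z_c,\beta_c)\in\mathsf C:=[0,T]\times\mathbb R^{d'}\times\mathbb R\times[\sqrt\varepsilon,1]\times\mathbb R^d\times\mathbb R^d,$$
and $c^*_t:=(t,X_t,Y^*_t,R^*_t,Z^*_t,\beta_t)$. Write
$$f(c):=f(t_c,x_c,y_c,z_c),\qquad w(c):=1+|x_c|^2+|y_c|^2+|z_c|^2+|\beta_c|^2 .$$
Let $A_t:=\int_0^tw(c^*_s)\,ds$. Standard estimates give $A_T=\mathcal O(1)$, uniformly in $P^*$. The process $S:=(t,X,Y^*,R^*,A)$ has coefficients
$$b(c)=\Big(1,\ \mu(t_c,x_c),\ -f(c),\ -\frac{5|\beta_c|^2}{2r_c},\ w(c)\Big),\qquad\varsigma(c)=\big(0,\ \sigma(t_c,x_c),\ z_c^\top,\ \beta_c^\top,\ 0\big).$$

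Divide the first coordinate by $\varepsilon^2$ and the others by $\varepsilon$. The rescaled coefficients satisfy the hypotheses of Lemma 2.1 with
$$\lambda(c):=C_0\,\varepsilon^{-2}w(c)$$
for a constant $C_0\ge1$. Undoing the scaling, we obtain a chain $\hat S_j=(\hat t_j,\hat X_j,\hat Y_j,\hat R_j,\hat A_j)$ obeying (2.3). The added noise is now $\mathcal O(\varepsilon^2)$ in the first coordinate and $\mathcal O(\varepsilon)$ in the others.

Call a sequence of non-negative random variables $(\zeta_j)_{j<N}$ *tame* if $\mathbb E\sum_{j<N}\zeta_j^m\le C_m\varepsilon^{-2}$ for every $m\ge1$. Sums and products of tame sequences are tame. Put $\psi(r):=(r^+\wedge1)^6$.

**Lemma 2.2.**

*(i) We have $N=\mathcal O(\varepsilon^{-2})$. A tame sequence satisfies $\sum_j\zeta_j=\mathcal O(\varepsilon^{-2})$ and $\max_j\zeta_j=\mathcal O(\varepsilon^{-1/8})$.*

*(ii) The sequence $(E_j)$ is tame, and so is*
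$$\varepsilon^{-1}\big(|\hat t_j-t_{c_j}|^{1/2}+|\hat X_j-x_{c_j}|+|\hat Y_j-y_{c_j}|+|\hat R_j-r_{c_j}|\big).$$

*(iii) We have $|\hat t_0|+|\hat t_N-T|=\mathcal O(\varepsilon^2)$ and $(\hat X_0,\hat Y_0,\hat R_0)=(0,Y^*_0,R^*_0)+\mathcal O(\varepsilon)$. Moreover,*
$$\hat Y_N\ge g(\hat X_N)\big(1-\psi(\hat R_N)\big)-\mathcal O(\varepsilon).$$

**Proof.** The laws of $\hat S_0$ and $\hat S_N$ give $\varepsilon^2\sum_{j<N}E_j=C_0(\hat A_N-\hat A_0)=\mathcal O(1)$. Extend $(E_j)$ to an infinite i.i.d. sequence. Then
$$N\le2\sum_{j<N}E_j+2\sup_n\sum_{j<n}\big(\tfrac12-E_j\big),$$
and the supremum has an exponential tail. So $N=\mathcal O(\varepsilon^{-2})$. The rest of (i) follows, with $m$ large, from
$$\sum_j\zeta_j\le N^{1-1/m}\Big(\sum_j\zeta_j^m\Big)^{1/m},\qquad\max_j\zeta_j\le\Big(\sum_j\zeta_j^m\Big)^{1/m}.$$

The first sequence in (ii) is tame because $E_j$ is independent of $\{j<N\}$. The second is tame by (2.4). Item (iii) follows from the laws of $\hat S_0$ and $\hat S_N$, since $Y^*_T\ge g(X_T)(1-\psi(R^*_T))$ and $g,\psi$ are Lipschitz. $\square$

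### 2.3 Slowing the chain down

To serve Section 3 as well, we allow two kinds of noise. On a filtered space $(\mathcal G_t)_{t\ge0}$, we consider one of the following cases.

- **(B)** $W$ is a $d$-dimensional Brownian motion.
- **(J)** $d=d'=1$, the coefficients $\mu$ and $\sigma>0$ are constant, and $g$ is bounded. The process $W$ jumps by $\pm\delta/\sigma$, each at rate $\sigma^2/(2\delta^2)$, where $\delta\le C\varepsilon^4$.

In case (J), $W$ is again a martingale with $\langle W\rangle_t=t$.

Consider a copy of the chain on this space, together with stopping times $0=\theta_0<\dots<\theta_N$ and speeds $\ell_j\in(0,1]$ such that
$$\ell_j^2(\theta_{j+1}-\theta_j)=\hat D_j .$$
We require $\hat S_j$, $\{j<N\}$, $c_j$ and $\ell_j$ to be $\mathcal G_{\theta_j}$-measurable. Set $(c,\ell):=(c_j,\ell_j)$ on $[\theta_j,\theta_{j+1})$ and $\ell:=0$ from $\theta_N$ on. Stochastic integrals use left limits. Define
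$$\tilde S_t=(\tilde t_t,\tilde X_t,\tilde Y_t,\tilde R_t,\tilde A_t):=\hat S_0+\int_0^t\ell^2b(c)\,ds+\int_0^t\ell\,\varsigma(c)\,dW .$$
The mismatch between the state and the control is measured, on $[\theta_j,\theta_{j+1})$, by
$$e_t:=|\hat R_0-R^*_0|+|t-t_c|^{1/2}+|\tilde X_t-x_c|+|\tilde Y_t-y_c|+|\tilde R_t-r_c|+\ell\sqrt{w(c)}\,|W_t-W_{\theta_j}| .$$
From $\theta_N$ on, only the first term is kept.

Finally, we define $\tilde P=1-\tilde Q$ step by step, starting from $\tilde Q_0=Q^*_0$:
$$d\tilde P_t=\mathbf 1_{\{t\le\tau_0\}}\,\ell\,\hat a\cdot dW_t,\qquad\hat a:=\hat a_j:=-6\,\tilde Q_{\theta_j}\frac{\beta_{c_j}}{r_{c_j}}\mathbf 1_{\{\theta_j<\tau_0\}}\ \text{ on step }j, \tag{2.6}$$
where
$$\tau_0:=\inf\{t:e_t\ge\varepsilon^{3/4}\text{ or }\tilde Q_t\ge1\}.$$
Note that $\hat a_j$ is known before $\ell_j$ has to be chosen.

We call these objects a *realisation* of the chain if the following conditions hold.

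- **(R1)** $\theta_{j+1}-\theta_j\le(1+\varepsilon^2|\hat a_j|^2)\hat D_j+\varepsilon^4(1+E_j)$.
- **(R2)** $\max_{j\le N}|\tilde S_{\theta_j}-\hat S_j|=\mathcal O(\varepsilon)$.
- **(R3)** The sequence $\varepsilon^{-1}\ell_j\sqrt{w(c_j)}\sup_{[\theta_j,\theta_{j+1}]}|W-W_{\theta_j}|$ is tame. In case (J), also $\ell_j\sqrt{w(c_j)}\,\delta\le C\varepsilon^3$.

**Lemma 2.3.** *Every realisation has the following properties.*

*(i) $\tilde Q$ is a martingale, $0<\tilde Q\le1+C\varepsilon^{5/2}$, and $\int_0^\infty\ell^2|\hat a|^2dt=\mathcal O(1)$.*

*(ii) $\int_0^{\theta_N}(1-\ell^2)\,dt=\mathcal O(\varepsilon^2)$, $\theta_N=T+\mathcal O(\varepsilon^2)$, and $\int_0^\infty\ell^2w(c)\,dt=\mathcal O(1)$.*

*(iii) $\int_0^\infty\ell^2w(c)\,e^2dt=\mathcal O(\varepsilon^2)$ and $e=\mathcal O(\varepsilon^{7/8})$. In particular, $\mathbb P(\sup e\ge\varepsilon^{3/4})\le C\varepsilon^2$.*

**Proof.** (i) On step $j$ and before $\tau_0$, definition (2.6) gives
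$$|\tilde Q_t/\tilde Q_{\theta_j}-1|\le6e_t/r_c\le6\varepsilon^{1/4}. \tag{2.7}$$
By (R3), a jump of $W$ changes this ratio by at most $C\varepsilon^{5/2}$. This proves the bounds on $\tilde Q$, which is therefore a bounded martingale. The energy inequality gives $\langle\tilde Q\rangle_\infty=\mathcal O(1)$.

The integral in (i) exceeds $\langle\tilde Q\rangle_\infty$ by at most the contribution of the step containing $\tau_0$. This contribution is $\mathcal O(1)$, because $|\hat a_j|^2\hat D_j\le36\varepsilon E_j$.

(ii) Summing (R1), we get
$$\int_0^{\theta_N}(1-\ell^2)\,dt=\theta_N-\sum_j\hat D_j\le\varepsilon^2\int_0^\infty\ell^2|\hat a|^2dt+\varepsilon^4\sum_j(1+E_j)=\mathcal O(\varepsilon^2).$$
The other two claims follow from $\sum_j\hat D_j=\hat t_N-\hat t_0$ and $\int\ell^2w(c)\,dt=C_0^{-1}\varepsilon^2\sum_jE_j$.

(iii) On step $j$,
$$|t-\hat t_j|\le|\hat t_0|+\int_0^{\theta_N}(1-\ell^2)\,ds+\varepsilon^2E_j,$$
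and the drift moves $(\tilde X,\tilde Y,\tilde R)$ by at most $\varepsilon E_j$. Together with Lemma 2.2, (R2) and (R3), this gives $e_t\le\bar e+\varepsilon\zeta_j$. Here $\bar e=\mathcal O(\varepsilon)$ does not depend on $j$, and $(\zeta_j)$ is tame. Lemma 2.2(i) then gives $e=\mathcal O(\varepsilon^{7/8})$ and
$$\int_0^\infty\ell^2w(c)\,e^2dt\le2\varepsilon^2\sum_jE_j\big(\bar e^2+\varepsilon^2\zeta_j^2\big)=\mathcal O(\varepsilon^2).$$
The last claim is Markov's inequality. $\square$

The next lemma says that $\tilde Q$ ends no lower than its target, up to an error $\varepsilon$. It is the reason for the power $1/6$ in the definition of $R^*$. Its proof is in the appendix.

**Lemma 2.4.** *Every realisation satisfies $\|(\psi(\tilde R_\infty)-\tilde Q_\infty)^+\|_2\le C\varepsilon$.*

We can now compare $\tilde Y$ with the value of a scheme. In case (B), let $X$ solve (1.1), and set $\tau:=T$ and $\bar t_t:=t$. In case (J), let $\tau\le T+1$ be a stopping time, and let $X$ and $\bar t$ be adapted càdlàg processes, with $\bar t$ valued in $[0,T]$. We assume that
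$$\tau=T+\mathcal O(\varepsilon^2),\qquad\bar t_t=t+\mathcal O(\varepsilon^2)\ \text{ and }\ X_t=\mu t+\sigma W_t+\mathcal O(\varepsilon)\ \text{ on }[0,\tau]. \tag{2.8}$$

**Proposition 2.1 (Verification).** *Consider a realisation and a $[0,1]$-valued martingale $P$. Let $\tau_1$ be the minimum of $\tau$, $\tau_0$ and the first time at which $P\in\{0,1\}$. Suppose that*
$$\mathbb E|P_{\tau_1}-\tilde P_{\tau_1}|\le C(\varrho+\varepsilon^2). \tag{2.9}$$
*Let $U=\mathcal O(1)$ be a process on $[0,\tau]$ such that $U_\tau\le g(X_\tau)P_\tau+\mathcal O(\varepsilon)$ and*
$$dU=-f(\bar t,X,U,\mathcal Z)\,dt+\mathcal Z\cdot dW+dM+d\Lambda, \tag{2.10}$$
*where $M$ is a local martingale orthogonal to $W$ and $\Lambda$ is continuous and non-decreasing. Then*
$$\mathbb EU_0\le Y^*_0+C\big(h^{1/4}+\omega(\varrho)\big).$$

**Proof.** 1. *The underlying.* By Lemma 2.3 and Burkholder's inequality, the processes $\tilde X$, $\tilde Y$ and $x_c$ are $\mathcal O(1)$. Moreover,
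$$\int_0^\tau(1-\ell^2)\,dt+(\theta_N-\tau)^+=\mathcal O(\varepsilon^2). \tag{2.11}$$
On $[0,\tau]$ we have
$$|\sigma(t,X_t)-\ell\sigma(t_c,x_c)|\le(1-\ell^2)|\sigma(t,X_t)|+L\ell\big(e_t+|X_t-\tilde X_t|\big),$$
and the analogous bound for $\mu(t,X_t)-\ell^2\mu(t_c,x_c)$. Burkholder's and Gronwall's inequalities give $X-\tilde X=\mathcal O(\varepsilon)$ on $[0,\tau]$.

After $\tau$, the realisation runs for a time $\mathcal O(\varepsilon^2)$. Since $|f(c)|\le C\sqrt{w(c)}$, Burkholder's and the Cauchy–Schwarz inequalities yield
$$\tilde X_\infty=X_\tau+\mathcal O(\varepsilon),\qquad\int_\tau^\infty\ell^2|f(c)|\,dt=\mathcal O(\varepsilon). \tag{2.12}$$

2. *The driver.* Let $\mathcal R:=f(\bar t,X,\tilde Y,\ell z_c)-\ell^2f(c)$. By (H),
$$|\mathcal R|\le C(1-\ell^2)\big(|\tilde Y|+\ell|z_c|\big)+C\ell^2\sqrt{w(c)}\,\big(e+|\bar t-t|^{1/2}+|X-\tilde X|\big).$$
The Cauchy–Schwarz inequality, (2.11) and Lemma 2.3 give $\int_0^\tau|\mathcal R|\,dt=\mathcal O(\varepsilon)$.

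3. *The terminal value.* Lemma 2.2(iii), (R2) and (2.12) give
$$\tilde Y_\infty\ge g(X_\tau)\big(1-\psi(\tilde R_\infty)\big)-\mathcal O(\varepsilon).$$
Condition on $\mathcal G_\tau$, and use (2.12) and Lemma 2.4. We obtain
$$\tilde Y_\tau\ge g(X_\tau)(P_\tau-\zeta-\zeta')-\mathcal O(\varepsilon),\qquad\zeta:=(P_\tau-\tilde P_\tau)^+,\quad\|\zeta'\|_2\le C\varepsilon. \tag{2.13}$$
We have $0\le\zeta\le2$, and we claim that $\mathbb E\zeta\le C(\varrho+\varepsilon^2)$. There are three situations at time $\tau_1$.

- If $\tau_1=\tau$, $P_{\tau_1}=1$ or $\tilde P_{\tau_1}\le0$, then $\mathbb E[\zeta\,|\,\mathcal G_{\tau_1}]\le|P_{\tau_1}-\tilde P_{\tau_1}|$. In the last two cases, this is because the martingale $P-\tilde P$ stays non-negative after $\tau_1$.
- If $P_{\tau_1}=0$, then $\zeta\le C\varepsilon^{5/2}$ by Lemma 2.3(i).
- Otherwise $\sup e\ge\varepsilon^{3/4}$, which has probability at most $C\varepsilon^2$.

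The claim follows from (2.9).

4. *Comparison.* Write
$$f(\bar t,X,U,\mathcal Z)-f(\bar t,X,\tilde Y,\ell z_c)=\gamma^0(U-\tilde Y)+\gamma^1\cdot(\mathcal Z-\ell z_c),$$
with predictable coefficients bounded by $L$. Let $d\Gamma=\Gamma_-(\gamma^0dt+\gamma^1\cdot dW)$ and $\Gamma_0=1$. For small $\varepsilon$ we have $\Gamma>0$ and $\Gamma=\mathcal O(1)$.

The process $\Gamma(U-\tilde Y)+\int_0^\cdot\Gamma|\mathcal R|\,dt$ is a local submartingale with an integrable supremum. Steps 2 and 3 and Hölder's inequality therefore give, for $m\ge2$,
$$\mathbb E[U_0-\tilde Y_0]\le C\varepsilon+C\,\|\Gamma_\tau g(X_\tau)\|_m\,(\varrho+\varepsilon^2)^{1-1/m}.$$

We have $\|\Gamma_\tau g(X_\tau)\|_m\le Ce^{Cm}$, provided in case (J) that $m\delta\le1$. In case (B), this follows from Itô's formula for $\Gamma^{2m}$ and $(1+|X|^2)^m$. In case (J), $g$ is bounded, and the jumps make $\mathbb E\Gamma^{2m}$ grow at a rate of at most $\sigma^2\delta^{-2}(\cosh(2mL\delta/\sigma)-1)\le Cm^2$.

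If $\varrho\le\varepsilon^2$, take $m=2$. Otherwise take $m=2+\sqrt{\log(1/\varrho)}$, which satisfies $m\delta\le1$ for small $\varepsilon$. In both cases the right-hand side is at most $C(\varepsilon+\omega(\varrho))$. Since $\tilde Y_0=Y^*_0+\mathcal O(\varepsilon)$, the result follows. $\square$

### 2.4 Proof of Theorem 2.1

Continue the grid beyond $T$ with step $h$, and let $W$ be a Brownian motion on $[0,\infty)$. Enlarge its filtration at time 0 by independent random variables: $\hat S_0$, the $E_j$, and uniform variables used to sample from $\Pi$.

Given $\theta_j$ and $c_j$, let $\theta_{j+1}$ be the first grid date at or after $\theta_j+(1+\varepsilon^2|\hat a_j|^2)\hat D_j$. Set
$$\ell_j:=\Big(\frac{\hat D_j}{\theta_{j+1}-\theta_j}\Big)^{1/2},\qquad G_j:=\frac{W_{\theta_{j+1}}-W_{\theta_j}}{(\theta_{j+1}-\theta_j)^{1/2}} .$$
The date $\theta_{j+1}$ is $\mathcal G_{\theta_j}$-measurable. Hence $G_j$ is standard Gaussian and independent of $\mathcal G_{\theta_j}$, and (2.3) defines a copy of the chain.

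Condition (R1) holds because $h\le\varepsilon^4$. Condition (R2) holds because $\tilde S_{\theta_j}=\hat S_j$. The sequence in (R3) is $(E_j/C_0)^{1/2}$ times the maximal modulus of a standard Brownian motion on $[0,1]$ independent of $\mathcal G_{\theta_j}$, so it is tame. We have thus built a realisation in case (B).

Let $a_t$ be a point of $K$ nearest to $\ell_t\hat a_t$. Let $P$ be the PCPT martingale started at $p$ with volatility $a$. Since $\ell|\hat a|\le1/\varepsilon\le1/\varrho$, property (2.2) applies. With Lemma 2.3(i),
$$\mathbb E|P_{\tau_1}-\tilde P_{\tau_1}|\le\varepsilon^3+\varrho\Big(\mathbb E\int_0^T(1+\ell|\hat a|)^2dt\Big)^{1/2}\le\varepsilon^3+C\varrho,$$
which gives (2.9).

Let $U$ solve (1.2) with terminal value $g(X_T)P_T$. Conditionally on $\mathcal G_0$, the process $P$ is a PCPT martingale in the Brownian filtration. So $U_0\ge v_{K,\pi}(0,0,p)$ a.s., and Proposition 2.1 yields
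$$v_{K,\pi}(0,0,p)\le Y^*_0+C\big(h^{1/4}+\omega(\varrho)\big).$$
No constant depends on $P^*$. Taking the infimum over $P^*$ ends the proof. $\square$

**Corollary 2.1.** *Assume (H).*

*(i) Fix $s>1/4$. If $|\pi|\le1$ and $K$ is a $|\pi|^s$-net, then $v_{K,\pi}-v\le C_s|\pi|^{1/4}$, locally uniformly in $x$.*

*(ii) If $(K_n)$ is an increasing sequence of finite sets with dense union, then $v_{K_n,\pi}\to v$ locally uniformly as $n\to\infty$ and $|\pi|\to0$ jointly.*

**Proof.** For (i), note that $\omega(|\pi|^s)\le C_s|\pi|^{1/4}$. For (ii), compactness shows that, for each $\varrho$, the set $K_n$ is a $\varrho$-net when $n$ is large. $\square$

## 3. Application to the Black–Scholes model: the fully discrete scheme

In this section $d=d'=1$, the coefficients $\mu\ge0$ and $\sigma>0$ are constant, and $g$ is bounded, as in [3, Section 3].

### 3.1 Finite difference scheme and error bound

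Let $0\notin K$ and $\vartheta\in[0,1]$. We assume that, for a constant $M_0$ and all $k$,
$$\mu h_k\le\delta,\qquad M_0^{-1}h_k\le\delta\le M_0h_k. \tag{3.1}$$
The mesh conditions of [3] imply (3.1). For $a\in K$, put
$$N^a:=\Big\lceil\frac{\sigma}{|a|\delta}\Big\rceil,\qquad\mathfrak a(a):=\frac{\operatorname{sgn}(a)\,\sigma}{\delta N^a},\qquad\mathsf G^a:=\Big\{0,\frac1{N^a},\dots,1\Big\}.$$
Then $|\mathfrak a(a)|\le|a|$ and $|a-\mathfrak a(a)|\le a^2\delta/\sigma$.

At a point $(x,p)\in\delta\mathbb Z\times\mathsf G^a$, write $\mathfrak a:=\mathfrak a(a)\mathbf 1_{\{0<p<1\}}$ and $u_\pm:=u(x\pm\delta,p\pm\mathfrak a\delta/\sigma)$. Start from $v_{K,\pi,\delta}(T,x,p):=g(x)p$. For $k<\kappa$, let $u=u^{k,a}$ be the bounded solution of
$$\begin{aligned}\frac{u-v_{K,\pi,\delta}(t_{k+1},x,p-\mu\mathfrak ah_k/\sigma)}{h_k}={}&\mu\,\frac{u_+-u}{\delta}+\Big(\frac{\sigma^2}{2\delta^2}+\frac{\vartheta}{h_k}\Big)(u_++u_--2u)\\&+f\Big(t_k,x,u,\sigma\frac{u_+-u_-}{2\delta}\Big).\end{aligned} \tag{3.2}$$
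Then $v_{K,\pi,\delta}(t_k,x,\cdot)$ is the minimum, over $a\in K$, of the piecewise linear interpolants of $u^{k,a}(x,\cdot)$. This is the scheme of [3], including its equations at $p=0$ and $p=1$.

Suppose that $L\delta\le\sigma$ and $L|\pi|\le1/2$. After linearising $f$, the coefficients of $u_\pm$ in (3.2) are non-negative. The Picard map of [3, Proposition 3.1] is then a contraction, and
$$|u|_\infty\le(1-Lh_k)^{-1}|v_{K,\pi,\delta}(t_{k+1},\cdot)|_\infty .$$
So the scheme is well defined and uniformly bounded for small $\delta$.

**Theorem 3.1.** *In the setting of this section, assume (H) and (3.1), and let $K\not\ni0$ be a $\varrho$-net. For $\delta\le\delta_0$,*
$$-C|\pi|^{1/4}\le v_{K,\pi,\delta}-v\le C\big(|\pi|^{1/4}+\omega(\varrho)\big)\qquad\text{on }\pi\times\delta\mathbb Z\times[0,1].$$
*The constants $C$ and $\delta_0>0$ depend only on $L,T,\mu,\sigma,M_0$ and $|g|_\infty$.*

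### 3.2 Proof of Theorem 3.1

We again take $(t,x)=(0,0)$ and keep the notation $h,\varepsilon$. By (3.1), $\delta$, $h$ and all the $h_k$ are comparable.

We first interpret (3.2) through a jump process $(k,X,P,a)$. During period $k$, three types of events occur.

- *Diffusive moves.* The pair $(X,P)$ jumps by $\pm(\delta,\mathfrak a\delta/\sigma)$, each at rate $\sigma^2/(2\delta^2)$. At the same time a process $W$ jumps by $\pm\delta/\sigma$.
- *Auxiliary moves.* The pair $(X,P)$ makes the same jumps while $W$ stays fixed. The rates are $\mu/\delta+\vartheta/h_k$ for $+$ and $\vartheta/h_k$ for $-$.
- *Rings.* At rate $1/h_k$, the process $P$ jumps by $-\mu\mathfrak ah_k/\sigma$ and the period ends.

Each period, including the first, begins with the choice of a control $a\in K$. The value of $P$ is then rounded at random to one of its two neighbours in $\mathsf G^a$, preserving the mean. The pair $(X,P)$ starts from $(0,p)$ and is frozen at the $\kappa$-th ring.

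The process $P$ is a $[0,1]$-valued martingale with mean $p$, since the drift due to the rings cancels that of the auxiliary moves. Put
$$U:=u^{k,a}(X,P),\qquad\mathcal Z:=\sigma\frac{u_+-u_-}{2\delta},\qquad\bar t:=t_k,$$
with $U:=g(X)P$ at the last ring.

After a rounding, the conditional mean of $U$ is the interpolant of $u^{k,a}$, which is at least $v_{K,\pi,\delta}$. So (3.2) says that the drift of $U$ is at least $-f(\bar t,X,U,\mathcal Z)$. Also $d\langle U,W\rangle=\mathcal Z\,dt$. Hence, for any choice of controls,
$$U\text{ satisfies (2.10)},\qquad\mathbb EU_0\ge v_{K,\pi,\delta}(0,0,p). \tag{3.3}$$
For the minimising controls, $\Lambda=0$ and equality holds.

**Proposition 3.1 (Upper bound).** *We have $v_{K,\pi,\delta}(0,0,p)\le v(0,0,p)+C(h^{1/4}+\omega(\varrho))$.*

**Proof.** 1. The process $W$ is as in case (J). Let $\tau$ be the minimum of $T+1$ and the time of the $\kappa$-th ring. By Burkholder's inequality, the $k$-th ring occurs at time $t_k+\mathcal O(\sqrt h)$, uniformly in $k\le\kappa$.

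The martingale $X_t-\mu t-\sigma W_t$ has jumps of size $\delta$ at a rate of at most $C/h$, so it is $\mathcal O(\sqrt h)$ on $[0,\tau]$. This proves (2.8). Since $U$ is bounded, we also get $U_\tau=g(X_\tau)P_\tau+\mathcal O(\varepsilon)$.

2. We build a realisation. Let $W$ and the rings continue after the $\kappa$-th ring, with $h_k:=h$. At time $\theta_j$, set
$$\ell_j^{-2}:=1+\varepsilon^2|\hat a_j|^2+h\lambda(c_j),\qquad\bar D_j:=\frac1{\ell_j^2\lambda(c_j)}\ge h .$$
Each subsequent ring ends step $j$ with probability $h_k/\bar D_j$, where $k$ is the period that it closes. The end of the step then has constant intensity $1/\bar D_j$.

So, given $\mathcal G_{\theta_j}$, the duration $D_j:=\theta_{j+1}-\theta_j$ is exponential and independent of the future increments of $W$. Put $E_j:=D_j/\bar D_j$. Then $\ell_j^2D_j=\hat D_j$, and (R1) holds. Moreover,
$$\ell_j^2w(c_j)\bar D_j=\varepsilon^2/C_0,\qquad\delta\,\bar D_j^{-1/2}\le C\sqrt h\le C\varepsilon^2. \tag{3.4}$$
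Together with Burkholder's inequality, this gives (R3).

It remains to define $G_j$. For a fixed $D$, the variable $W_D$ has the law of $B_{\mathcal T}$. Here $B$ is a Brownian motion, and $\mathcal T$ is the time it needs to complete an independent Poisson$(\sigma^2D/\delta^2)$ number of successive displacements of size $\delta/\sigma$. Since $\|\mathcal T-D\|_m\le C_m(\delta\sqrt D+\delta^2)$, we have
$$\|B_{\mathcal T}-B_D\|_m\le C_m\big(\delta\sqrt D+\delta^2\big)^{1/2}. \tag{3.5}$$
At time $\theta_{j+1}$, draw $D_j^{1/2}G_j$ from the conditional law of $B_D$ given $B_{\mathcal T}=W_{\theta_{j+1}}-W_{\theta_j}$, with $D=D_j$. Then $G_j$ is standard Gaussian and independent of $E_j$ and $\mathcal G_{\theta_j}$, as (2.3) requires.

The sequence $\tilde S_{\theta_j}-\hat S_j$ is a martingale with increments
$$\ell_j\,\varsigma(c_j)\big(W_{\theta_{j+1}}-W_{\theta_j}-D_j^{1/2}G_j\big).$$
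By (3.4) and (3.5), their conditional $L^m$ norms are at most $C_m\varepsilon^2$. Lemma 2.2(i) shows that the sum of their squares is $\mathcal O(\varepsilon^2)$. Condition (R2) follows.

3. In each period, use a point $a\in K$ nearest to $\ell\hat a$. As $\ell|\hat a|\le1/\varepsilon$, we have $|a|\le3/\varepsilon$ and
$$|\mathfrak a(a)-\ell\hat a|\le C(\varrho+\varepsilon^3)(1+\ell|\hat a|).$$
This controls the contribution of the diffusive moves to $P-\tilde P$ up to $\tau_1$.

The roundings, auxiliary moves and rings change $P$ by at most $|a|\delta/\sigma$, where $a$ is the control of their period. Given this control, period $k$ contains a bounded mean number of them and has mean length $h_k$. By Lemma 2.3(i), their total contribution to the expected quadratic variation is at most $C\delta^2/h$. Hence
$$\|P_{\tau_1}-\tilde P_{\tau_1}\|_2\le C\big(\varrho+\varepsilon^3+\sqrt h\big),$$
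which gives (2.9). We conclude by (3.3) and Proposition 2.1, taking the infimum over $P^*$. $\square$

**Proposition 3.2 (Lower bound).** *We have $v(0,0,p)\le v_{K,\pi,\delta}(0,0,p)+Ch^{1/4}$.*

**Proof.** We use the minimising controls and embed the jump process in Brownian motion, in the manner of Skorokhod.

1. *Energy.* Let $k_i,\mathsf X_i,\mathsf P_i,U_i,\mathcal Z_i$ be the values after $i$ events, and $\mathbb E_i$ the corresponding conditional expectation. Set
$$f_i:=f(t_{k_i},\mathsf X_i,U_i,\mathcal Z_i),\qquad J_i^2:=(u_+-U_i)^2+(u_--U_i)^2 .$$
Let $\Delta_i$ be the reciprocal of the total event rate, which is comparable to $\delta^2$.

The total number $I$ of events is $\mathcal O(\delta^{-2})$, and the number of auxiliary moves is $\mathcal O(\delta^{-1})$. Indeed, each is a sum of $\kappa\le C/\delta$ geometric variables, with means at most $C/\delta$ and $C$ respectively.

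By (3.2), $\mathcal M_i:=U_i+\sum_{l<i}\Delta_lf_l$ is a martingale. Since $U$ is bounded and $|f_i|\le C(1+J_i/\delta)$,
$$\mathbb E_i[U_{i+1}^2-U_i^2]\ge-2U_i\Delta_if_i+\frac{\sigma^2\Delta_i}{2\delta^2}J_i^2\ge C^{-1}J_i^2-C\Delta_i .$$
As $\mathbb E_i\sum_{i\le l<I}\Delta_l\le T$, the energy inequality gives
$$\sum_iJ_i^2=\mathcal O(1),\qquad\sum_if_i^2=\mathcal O(\delta^{-2}),\qquad\mathcal M_I=\mathcal O(1). \tag{3.6}$$

2. *Embedding.* From now on $W$ is a Brownian motion on $[0,\infty)$ and $X_t=\mu t+\sigma W_t$. Generate the initial rounding from $W_{s_0}$, where $s_0:=\delta^4$.

Given $s_i$, use the increment of $W$ over $[s_i,s_i+\delta^4]$ to draw the type of the next event. If it is not diffusive, draw its outcome from the same increment and set $\mathcal T_i:=0$. If it is diffusive, let $W$ run until it has moved by $\pm\delta/\sigma$, and use this sign. We call this time interval the $i$-th *run* and denote its length by $\mathcal T_i$. In both cases put $s_{i+1}:=s_i+\delta^4+\mathcal T_i$.

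We have $\mathbb E_i\mathcal T_i=\Delta_i$ and $\mathbb E_i\mathcal T_i^m\le C_m\delta^{2m}$. The argument of Lemma 2.2(i) gives
$$\sum_i\mathcal T_i^2=\mathcal O(\delta^2),\qquad\max_i\mathcal T_i=\mathcal O(\delta^{3/2}).$$
The sequences $s_i-t_{k_i}-(i+1)\delta^4$ and $X_{s_i}-\mathsf X_i-\mu(i+1)\delta^4$ are martingales. The sums of their squared increments are $\mathcal O(h)$. Therefore
$$|t-t_{k_i}|+|X_t-\mathsf X_i|=\mathcal O(\sqrt h), \tag{3.7}$$
uniformly over $i\le I$ and over times $t$ equal to $s_i$ or lying in the $i$-th run. In particular, $s_I=T+\mathcal O(\sqrt h)$ and $\mathsf X_I=X_T+\mathcal O(h^{1/4})$.

3. *The hedge.* Set $P_t:=\mathbb E[\mathsf P_I|\mathcal F_t]$, which is admissible in (1.3). Write
$$\mathbb E[\mathcal M_I|\mathcal F_t]=v_{K,\pi,\delta}(0,0,p)+\int_0^tZ\,dW .$$
Then $\int_0^\infty Z^2dt=\mathcal O(1)$, and $Z=\mathcal Z_i$ on the $i$-th run. Let $\bar f$ equal $f_i$ on the $i$-th run and 0 outside the runs, and put
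$$Y_t:=\mathbb E[\mathcal M_I|\mathcal F_t]-\int_0^t\bar f\,ds .$$

By (3.6), $Y=\mathcal O(1)$ and $\sum_if_i^2(\Delta_i+\mathcal T_i)^2=\mathcal O(h)$. Hence the martingale $Y_{s_i}-U_i=\sum_{l<i}f_l(\Delta_l-\mathcal T_l)$ is $\mathcal O(\sqrt h)$. On the $i$-th run it follows that $|Y_t-U_i|\le J_i+\mathcal O(\sqrt h)$, and we have $\sum_i\mathcal T_iJ_i=\mathcal O(\delta)$.

The part of $[0,T]$ outside the runs has length $\mathcal O(\sqrt h)$, and so has the part of the runs after $T$. Using (H), (3.7) and the Cauchy–Schwarz inequality, we get
$$\int_0^T|f(t,X_t,Y_t,Z_t)-\bar f_t|\,dt+\int_T^\infty|\bar f_t|\,dt=\mathcal O(h^{1/4}).$$

Finally, $Y_\infty=g(X_T)\mathsf P_I+\mathcal O(h^{1/4})$. Conditioning on $\mathcal F_T$ gives $Y_T=g(X_T)P_T+\mathcal O(h^{1/4})$. The stability of BSDEs now yields $\mathcal E_{0,T}[g(X_T)P_T]\le Y_0+Ch^{1/4}$, and $Y_0=v_{K,\pi,\delta}(0,0,p)$. $\square$

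Propositions 3.1 and 3.2 prove Theorem 3.1.

## 4. Optimality of the order

### 4.1 Model

Take $d=d'=1$, $T=1$, $X=x+W$ and $g\equiv1$.

**Theorem 4.1.** *There are a Lipschitz driver $f(x,y,z)$ with $f(x,0,0)=0$ and a constant $c_0>0$ with the following property. If $\pi$ is uniform, $K\subset[-n,n]$ is finite, and $|\pi|$ and $1/n$ are small enough, then*
$$\sup_{x\in\mathbb R}\,(v_{K,\pi}-v)\big(0,x,\tfrac12\big)\ge c_0\Big(|\pi|^{1/4}+\frac1n\Big).$$

In this model the constant of Theorem 2.1 does not depend on $x$. With $K$ as in Corollary 2.1(i), the uniform error is therefore of exact order $|\pi|^{1/4}$. Since there are $\varrho$-nets inside $[-1/\varrho,1/\varrho]$, the power of $\varrho$ in Theorem 2.1 is optimal as well. The change of unknown $Y_t\mapsto e^tY_t$ turns the example into one with a driver decreasing in $y$, as assumed in [3].

The driver is assembled from the following family, where $\gamma:=1/24$ and $r>0$:
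$$f_r(x,y,z):=|z|+\phi_r(x,y),\qquad\phi_r(x,y):=\gamma r\Big[\cos\frac{y-x}r-\cos\frac xr\Big].$$
A hedger gains an amount of order $r$ by keeping the wealth near the minima of $\phi_r$. The term $|z|$ makes this worthwhile only if the wealth can be moved very quickly, which the scheme cannot do.

As in periodic homogenisation, we use a corrector $\chi(x,p):=2r^2\phi_r(x,p)$. It satisfies $\frac12\chi_{xx}+\phi_r=0$ and
$$|\chi|\le4\gamma r^3,\qquad|\chi_x|\le4\gamma r^2,\qquad|\chi_p|\le2\gamma r^2,\qquad|\chi_{xp}|,\ |\chi_{pp}|\le2\gamma r. \tag{4.1}$$

### 4.2 Proof of Theorem 4.1

**Lemma 4.1.** *There is $c_1>0$ such that, for the driver $f_r$ with $r$ small, $v(0,x,\frac12)\le\frac12-c_1r$ for all $x$.*

**Proof.** For $i\in\{0,1\}$, the process $i+\chi(X,i)$ solves the BSDE with terminal value $i$, up to errors $O(r^2)$ in the driver and the terminal value. Hence $\mathcal E_{t,1}[i]\le i+C_1r^2$ for an absolute constant $C_1$.

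Let $\eta$ be $2\pi$-periodic with $\eta''=\frac1{10}\big((1-\cos)^2-\frac32\big)$. It exists because the right-hand side has mean zero. The open sets $O_0:=\{\cos<-\frac1{10}\}$ and $O_1:=\{\cos>-\frac15\}$ cover $\mathbb R$, and
$$\tfrac12\eta''+\cos\le-0.1\ \text{ on }O_0,\qquad\eta''\le-0.006\ \text{ on }O_1 .$$
Define
$$\Phi(t,x,p):=p+\gamma r^3\Big[\eta\Big(\frac{p-x}r\Big)-2\cos\frac xr\Big]-10^{-3}\gamma r(1-t)p(1-p)+(C_1+1)r^2$$
and
$$\mathcal H^a:=\Phi_t+\tfrac12\Phi_{xx}+a\Phi_{xp}+\tfrac12a^2\Phi_{pp}+f_r(x,\Phi,\Phi_x+a\Phi_p).$$

If $(p-x)/r\in O_0$, then $\mathcal H^0\le\gamma r(-0.1+0.001)+O(r^2)<0$. If $(p-x)/r\in O_1$, then $\Phi_{pp}\le-0.004\gamma r$. In that case, for $\bar a:=2000/(\gamma r)$,
$$\mathcal H^{\bar a}\le O(r)+2\bar a-0.002\gamma r\bar a^2<0 .$$

Give $P$ the volatility 0 until $(P-X)/r$ leaves $O_0$, then the volatility $\bar a$ until it leaves $O_1$, and so on. Stop $P$ at $\{0,1\}$. There are a.s. finitely many switches, because the boundaries of $O_0$ and $O_1$ are a positive distance apart.

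By Itô's formula, $\Phi(t,X_t,P_t)$ is a supersolution of the BSDE until $P$ is absorbed. Moreover, $\Phi\ge p+C_1r^2$ when $p\in\{0,1\}$ or $t=1$. The comparison theorem gives
$$v\big(0,x,\tfrac12\big)\le\Phi\big(0,x,\tfrac12\big)=\tfrac12-\frac{\gamma r}{4000}+O(r^2).\qquad\square$$

**Lemma 4.2.** *Consider the driver $f_r$ with $r$ small. Suppose that either $K\subset[-1/r,1/r]$, or $r^4\le h_k\le16r^4$ for all $k$. Then $v_{K,\pi}(0,x,p)\ge p-3r^2$.*

**Proof.** Refining the grid lowers $v_{K,\pi}$, so we may assume $h_k\le16r^4$ in the first case too. Put
$$\Psi(t,x,p):=p+\chi(x,p)-r^3\mathbf 1_{\{0<p<1\}}-r^2(2-t).$$
Then $\Psi(1,x,p)\le p$ and $\Psi(0,x,p)\ge p-3r^2$. By backward induction in (2.1), it suffices to prove, for $a\in K$ and $P=P^{t_k,p,a}$, that
$$\mathcal E_{t_k,t_{k+1}}\big[\Psi(t_{k+1},X_{t_{k+1}},P_{t_{k+1}})\big]\ge\Psi(t_k,x,p). \tag{4.2}$$

1. Let $\mathbb Q$ be the measure under which $W$ has drift $\operatorname{sgn}(a)$ on $[t_k,t_{k+1}]$, and set
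$$\underline Y_s:=\mathbb E^{\mathbb Q}\Big[\Psi(t_{k+1},X_{t_{k+1}},P_{t_{k+1}})+\int_s^{t_{k+1}}\Big(\phi_r(X_u,P_u)-\frac{r^2}2\Big)du\ \Big|\ \mathcal F_s\Big].$$
This process solves a BSDE with driver $\operatorname{sgn}(a)z+\phi_r(X,P)-r^2/2$. The Cauchy–Schwarz inequality gives
$$\big|\mathbb E^{\mathbb Q}[P_{t_{k+1}}|\mathcal F_s]-P_s\big|\le(e^{h_k}-1)^{1/2}\le8r^2 .$$
Thus $|\underline Y-P|\le12r^2$ for small $r$, and so $|\phi_r(X,\underline Y)-\phi_r(X,P)|\le r^2/2$. Along its solution, the driver of $\underline Y$ is therefore at most $f_r$. By comparison, the left-hand side of (4.2) is at least $\underline Y_{t_k}$.

2. Let $\mathcal T$ be the time spent by $P$ in $(0,1)$ during the step. Let $\mathcal B$ be the event that $P$ starts in $(0,1)$ and is absorbed during the step. Then
$$\underline Y_{t_k}-\Psi(t_k,x,p)=\tfrac12r^2h_k+\mathbb E^{\mathbb Q}\big[|a|\mathcal T+r^3\mathbf 1_{\mathcal B}+\mathcal C\big], \tag{4.3}$$
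where
$$\mathcal C:=\chi(X_{t_{k+1}},P_{t_{k+1}})-\chi(x,p)+\int_{t_k}^{t_{k+1}}\phi_r(X_u,P_u)\,du .$$

If $|a|\le1/r$ or $p\in\{0,1\}$, Itô's formula and (4.1) give
$$\mathbb E^{\mathbb Q}\mathcal C\ge-4\gamma r^2h_k-5\gamma|a|\,\mathbb E^{\mathbb Q}\mathcal T,$$
so (4.3) is non-negative.

Otherwise $|a|h_k\ge r^3$ and $0<p<1$, so that $|a|\mathcal T+r^3\mathbf 1_{\mathcal B}\ge r^3$ a.s. Since $|\mathcal C|\le8\gamma r^3+2\gamma rh_k\le r^3$, the quantity (4.3) is again non-negative. This proves (4.2). $\square$

To finish the proof of Theorem 4.1, choose points $x_j$ and 1-Lipschitz functions $\varphi_j:\mathbb R\to[0,1]$ with disjoint supports, such that $\varphi_j=1$ on $[x_j-j,x_j+j]$. Set
$$f(x,y,z):=|z|+\sum_{j\ge1}\varphi_j(x)\,\phi_{2^{-j}}(x,y).$$
This driver is Lipschitz, $f(x,0,0)=0$, and $|f-f_{2^{-j}}|\le C\mathbf 1_{\{|x-x_j|>j\}}$. By the stability of BSDEs, replacing $f$ by $f_{2^{-j}}$ changes $v$ and $v_{K,\pi}$ at $(0,x_j,\frac12)$ by at most $Ce^{-j^2/4}$, uniformly in $K$ and $\pi$.

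Let $s:=\max(|\pi|^{1/4},1/n)$ and choose $r=2^{-j}\in(s/2,s]$. One of the two hypotheses of Lemma 4.2 then holds. The two lemmata give
$$(v_{K,\pi}-v)\big(0,x_j,\tfrac12\big)\ge c_1r-3r^2-Ce^{-j^2/4}\ge c_1s/4$$
for small $s$. $\square$

## 5. Conclusions

Under (H), and with a fine enough set of controls, the PCPT approximation of the quantile hedging price has order 1/4. This order is optimal over the class of markets satisfying (H). In the Black–Scholes model with a bounded payoff, the fully discrete scheme of [3] obeys the same bound.

Three questions are not settled here. Our example is non-convex, so a higher order may hold for linear or convex drivers. The lower bound is proved for the PCPT scheme only, not for its finite difference version. Finally, we do not know whether the sub-polynomial factor in $\omega(\varrho)$ is needed.

## 6. Appendix

### 6.1 Proof of Lemma 2.4

We work on the $\mathcal G_0$-measurable event $\{|\hat R_0-R^*_0|<\varepsilon^{3/4}\}$, which contains $\{\tau_0=\infty\}$. On step $j$ and before $\tau_0$, set
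$$\alpha:=\frac{\ell\beta_c}{r_c},\qquad u_1:=\frac{r_c}{\tilde R},\qquad u_2:=\frac{\tilde Q_{\theta_j}}{\tilde Q}.$$
By the definition of $e$ and by (2.7),
$$|u_1-1|+|u_2-1|\le Ce/r_c\le C\varepsilon^{1/4}.$$
The processes $\tilde R$ and $\tilde Q$ are positive up to $\tau_0$, and
$$d\tilde R=\tilde R\big(u_1\alpha\cdot dW-\tfrac52u_1|\alpha|^2dt\big),\qquad d\tilde Q=6\tilde Q\,u_2\,\alpha\cdot dW .$$

Let $\Theta:=\log(\tilde R^6/\tilde Q)$ and $F:=\tilde R^4\Theta^2$. In case (B), Itô's formula gives
$$d\Theta=6(u_1-u_2)\,\alpha\cdot dW+(18u_2^2-15u_1-3u_1^2)|\alpha|^2dt,$$
$$d\tilde R^4=\tilde R^4\big(4u_1\alpha\cdot dW+(6u_1^2-10u_1)|\alpha|^2dt\big).$$
Both coefficients of $\Theta$ vanish at $u_1=u_2=1$. Also $6u_1^2-10u_1\le-3$ for small $\varepsilon$. So the drift of $F$ is at most
$$\tilde R^4|\alpha|^2\Big(-3\Theta^2+C|\Theta|\frac e{r_c}+C\frac{e^2}{r_c^2}\Big). \tag{6.1}$$

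In case (J), the relative jumps of $\tilde R$ and $\tilde Q$ are at most $C|\alpha|\delta\le C\varepsilon^{5/2}$. By Taylor's formula, the drift of $F$ differs from its Brownian expression by at most $C\varepsilon^{5/2}\tilde R^4|\alpha|^2(1+\Theta^2)$.

We have $\tilde R^4|\alpha|^2\le C\ell^2|\beta_c|^2r_c^2$. In both cases, Young's inequality therefore bounds the drift of $F$ by
$$C\ell^2w(c)\,(e^2+\varepsilon^2).$$
Moreover $F_0\le C|\hat R_0-R^*_0|^2$, because $\tilde Q_0=(R^*_0)^6$. Localisation, Fatou's lemma and Lemma 2.3 yield
$$\mathbb E\big[F_\infty\mathbf 1_{\{\tau_0=\infty\}}\big]\le C\varepsilon^2 .$$

On $\{\tau_0=\infty\}$, we use $\psi(r)\le r^6\wedge r^2$ and $1-\exp(-\Theta)\le\Theta$ to get
$$\big(\psi(\tilde R_\infty)-\tilde Q_\infty\big)^+\le\psi(\tilde R_\infty)\,\Theta_\infty^+\le F_\infty^{1/2}.$$
On $\{\tau_0<\infty\}$, either $\tilde Q_\infty\ge1$ and the left-hand side vanishes, or $\sup e\ge\varepsilon^{3/4}$. The latter event has probability at most $C\varepsilon^2$, and the left-hand side never exceeds 1. $\square$

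### 6.2 Standard estimates

*BSDEs* [8, 11]. Under (H), equation (1.2) has a unique solution and satisfies the comparison theorem. For $m\ge2$,
$$\big\|\sup|Y|\big\|_m+\Big\|\Big(\int|Z|^2dt\Big)^{1/2}\Big\|_m\le C_m\|\zeta\|_m .$$
If a process solves (1.2) up to an error $\zeta'$ in the terminal value and an error $\mathcal R$ in the driver, its initial value differs from that of the solution by at most $C\big\||\zeta'|+\int|\mathcal R|\,dt\big\|_2$. The same estimate holds conditionally at later times.

*Burkholder's inequalities* [9, 10]. Let $M$ be a locally square-integrable martingale starting from 0, in discrete or continuous time, and let $m\ge2$. Then $\|\sup|M|\|_m$ is comparable to $\|[M]_\infty^{1/2}\|_m$, and
$$\big\|\sup|M|\big\|_m\le C_m\Big(\big\|\langle M\rangle_\infty^{1/2}\big\|_m+\big\|\sup|\Delta M|\big\|_m\Big).$$

*Energy inequality* [10, Chapter VI]. Let $A$ be predictable and non-decreasing, with $A_0=0$ and $\mathbb E[A_\infty-A_t\,|\,\mathcal G_t]\le C$ for all $t$. Then $\mathbb EA_\infty^m\le m!\,C^m$ for every integer $m\ge1$.
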